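# On the Exact Error Probability of Random Linear Streaming Codes over Arbitrary Finite Fields in Markov Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact formulas for the error probability of Random Linear Streaming Codes (RLSCs) require the field size to tend to infinity. For *systematic* RLSCs, the formula of Huang et al. (2025) also requires infinite memory, rate 1/2 and i.i.d. packet erasures. We remove all four restrictions. For codes with independent uniform coefficients, systematic or not, we derive the exact error probability for every finite field, every finite memory $\alpha$ and deadline $\Delta$, every rate below capacity, and every irreducible finite-state hidden Markov symbol erasure channel. The order of the matrices in the formula is independent of the field size and exponential in $\alpha$. We then obtain further results in the large-field limit. (i) The order becomes linear in $\alpha$ for i.i.d. symbol erasures, and a finite scalar formula holds at every rate below capacity for infinite memory and i.i.d. packet erasures. (ii) Systematic codes are never worse than non-systematic codes when $\Delta\le\alpha$. (iii) If all state transitions are possible, and both total loss and total reception of a packet can occur, we find the error probability up to a factor $1+o(1)$ as $\alpha\to\infty$, uniformly in $\Delta$. For these channels, the boundary between the regions where each code is better, which Huang et al. left open, lies at $\Delta=\kappa\alpha-\kappa'\ln\alpha+O(1)$, with explicit $\kappa>1$ and $\kappa'>0$.

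**Index Terms:** streaming codes, finite field, systematic code, Gilbert-Elliott channel, information debt.

## I. Introduction

Real-time applications need each source packet within a fixed number of timeslots, often too few for a retransmission. Streaming codes meet this need by adding redundancy that depends on a window of recent source packets.

These codes have been studied under two kinds of channel model. In the *adversarial* model, the erasures in each window obey a deterministic constraint, and the goal is a zero-error code of optimal rate [1], [2].

In the *stochastic* model, the goal is to compute the probability of missing the deadline. Building on Martinian's information debt [3], Su et al. [4] computed it for non-systematic RLSCs (NRLSCs) in i.i.d. symbol erasure channels. They also found its asymptotics when either the memory or the deadline is infinite [5]. The work closest to ours is that of Huang, Guan, Wang, Zhang and Cai [6]. Their Theorem 1 extends [4] to Gilbert-Elliott channels. Their Theorem 2 treats systematic RLSCs (SRLSCs) with infinite memory and rate 1/2 in the i.i.d. packet erasure channel (PEC). A sequel [7] treats relay networks.

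All these results let the field size tend to infinity. Huang et al. also leave two problems open within that limit. One is the exact error probability of general SRLSCs. The other is the boundary between the regions where SRLSCs and NRLSCs are preferable, which their simulations suggest is near $\Delta=\alpha$.

The difficulty is that the information debt is a single number. Over a finite field an equation may miss the oldest unknown, and in a systematic code the unknowns arrive at irregular times. In both cases one has to know where the missing dimensions are. Our contributions are as follows.

- First, we derive the exact error probability over any finite field (Theorem 1). The result covers SRLSCs and NRLSCs, all finite $\alpha$ and $\Delta$, all rates below capacity, and all irreducible finite-state hidden Markov symbol erasure channels. It rests on showing that the dimension profiles of two nested kernels form a Markov chain.
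- Second, we specialize to large fields.
  1. We characterize the error event for every *symbol* erasure pattern (Proposition 2).
  2. We reduce the matrix order from exponential to linear in $\alpha$ under an independence condition, which covers SRLSCs with i.i.d. symbol erasures (Theorem 2).
  3. For infinite memory in the i.i.d. PEC, we give a finite formula at every rate below capacity (Theorem 3).
- Third, for large fields and under a positivity assumption on the channel, we find the joint asymptotics in memory and deadline (Theorem 4). This locates the boundary between SRLSCs and NRLSCs, for large $\alpha$, to within a bounded number of slots (Theorem 5).

Several ideas come from elsewhere. Pivot statistics of random matrices over finite fields appear in Haglund [8]. Knutson [9] describes pivot positions by coin-flipping Markov chains, including a labelled version related to our two-colour rule. Mészáros [10] uses a Markov chain for the rank of random block bidiagonal matrices. Kurkoski, Siegel and Wolf [11] compute exact erasure probabilities for individual convolutional codes. The smaller memory exponent of systematic convolutional codes goes back to Bucher and Heller [12].

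Section II gives the model. Section III treats arbitrary fields and Section IV large fields. Section V evaluates examples, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* Intervals consist of integers, and $[a]=[1,a]$. We write $x^+=\max(x,0)$ and $0^0=1$. The Kronecker product is $\otimes$, the $i$-th unit vector is $\delta_i$, and $\mathbf 1$ is the all-one column. We write $f\lesssim g$ if $f/g$ is bounded independently of $\alpha$, $\Delta$ and all running indices, and $f\asymp g$ if also $g\lesssim f$.

## II. System Model and Definitions

**Encoder:** In slot $t\ge1$ the encoder receives $\mathbf s(t)\in\mathbb F_q^K$ and sends $N$ symbols. Fix $J\in[0,K]$. The first $J$ symbols are $s_1(t),\dots,s_J(t)$. The other $N-J$, called *parities*, are linear combinations of the entries of $\mathbf s(\max(t-\alpha,1)),\dots,\mathbf s(t)$, where $1\le\alpha\le\infty$. All coefficients, over all slots, are independent and uniform on $\mathbb F_q$. They are independent of the channel and known to the decoder. NRLSCs have $J=0$ and SRLSCs have $J=K$. We mark these cases by $ns$ and $sys$.

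**Channel:** The hidden state $a_t$ is a stationary Markov chain on $L$ states with irreducible transition matrix $\mathbf T$. Given the states, the sets $\mathcal C_t\subseteq[N]$ of received positions are independent, and the law of $\mathcal C_t$ depends only on $a_t$. Put $C_t=|\mathcal C_t|$. A PEC has $C_t\in\{0,N\}$. We assume throughout that the rate is below capacity, that is, $\mathbb E C_t>K$.

Define the numbers of new unknowns and of received parities by
$$U_t=K-|\mathcal C_t\cap[J]|,\qquad V_t=|\mathcal C_t\setminus[J]|.$$
The difference $U_t-V_t=K-C_t$ does not depend on $J$. The channel enters through the $L\times L$ matrices
$$\mathbf D_{u,v}(a,a')=\Pr(U_t=u,\ V_t=v,\ a_{t+1}=a'\mid a_t=a).$$

**Decodability:** The vector $\mathbf s(t)$ is *$\Delta$-decodable* if the equations received up to slot $t+\Delta$ determine it. The error probability is
$$p_e^{(q)}(\alpha,\Delta)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\Pr(\mathbf s(t)\text{ is not }\Delta\text{-decodable}),$$
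where the probability is over the channel and the coefficients. The large-field error probability $p_e(\alpha,\Delta)$ is obtained by letting $q\to\infty$ before $n\to\infty$. We put $p_e(\alpha,\infty)=\lim_{\Delta\to\infty}p_e(\alpha,\Delta)$.

The ensemble in [6] excludes zero coefficients. Over a fixed horizon, this changes the law of the code by $O(1/q)$ in total variation. Hence $p_e$ is the quantity studied there.

## III. The Analysis of RLSCs over an Arbitrary Finite Field

### A. Preliminaries

Put $z=1/q$ and fix a target slot $t_0$. At any moment during slot $t$, let $\mathcal N\subseteq(\mathbb F_q^K)^t$ be the kernel of the equations processed so far. Let $\mathcal N'$ consist of the vectors of $\mathcal N$ whose block $t_0$ is zero, with $\mathcal N'=\mathcal N$ when $t<t_0$. For $t\ge t_0$, the vector $\mathbf s(t_0)$ is determined exactly when $\mathcal N'=\mathcal N$.

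**Definition 1.** Let $\mathcal N[s]$ be the subspace of $\mathcal N$ that vanishes on all blocks after $s$, and define $\mathcal N'[s]$ in the same way. We say that slot $s$ holds $\dim\mathcal N[s]-\dim\mathcal N[s-1]$ *tokens*. Of these, $\dim\mathcal N'[s]-\dim\mathcal N'[s-1]$ are *white* and the rest are *black*. During slot $t$, the tokens of slots $t-\alpha,\dots,t$ are *live*.

The quotient $\mathcal N'[s]/\mathcal N'[s-1]$ embeds in $\mathcal N[s]/\mathcal N[s-1]$, which embeds in $\mathbb F_q^K$. So all these counts lie in $[0,K]$. The number of black tokens is $\dim\mathcal N-\dim\mathcal N'$. Thus *the target is determined exactly when there is no black token*.

**Proposition 1.** Given the erasure pattern, the token counts form a Markov chain. Slot $t$ consists of three steps.

1. *Arrival.* Slot $t$ receives $U_t$ tokens, black if $t=t_0$ and white otherwise.
2. *Service*, repeated $V_t$ times. Each live token is hit independently with probability $1-z$. The total count drops by one in the earliest slot with a hit token. The white count drops by one in the earliest slot with a hit white token. Either change is omitted if there is no such slot.
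3. *Expiry.* The tokens of slot $t-\alpha$ cease to be live and never change again.

The proof is in Appendix A.

### B. Characterization of $p_e^{(q)}$

Let $\alpha<\infty$, and give slot $t-i$ the *age* $i$. Let $\Omega_m$ be the set of pairs $(\mathbf n,\mathbf w)$ of total and white counts at ages $0,\dots,m-1$, with $0\le w_i\le n_i\le K$. The three steps have the following matrices.

The arrival matrices $\mathbf A_u$ and $\mathbf A_u^\bullet$, from $\Omega_\alpha$ to $\Omega_{\alpha+1}$, increase all ages by one. They set $(n_0,w_0)$ to $(u,u)$ and to $(u,0)$, respectively.

Write $n_{>i}=\sum_{l>i}n_l$ and $w_{(j,i]}=\sum_{j<l\le i}w_l$. The service matrix $\mathbf S$ on $\Omega_{\alpha+1}$ sends $(\mathbf n,\mathbf w)$ to
$$
\begin{array}{ll}
(\mathbf n,\mathbf w)&\text{with probability } z^{n_{>-1}},\\
(\mathbf n-\delta_i,\mathbf w-\delta_i)&\text{with probability } z^{n_{>i}}(1-z^{w_i}),\\
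(\mathbf n-\delta_i,\mathbf w-\delta_j),\ j<i,&\text{with probability } z^{n_{>i}+w_{(j,i]}}(1-z^{n_i-w_i})(1-z^{w_j}),\\
(\mathbf n-\delta_i,\mathbf w)&\text{with probability } z^{n_{>i}+w_{(-1,i]}}(1-z^{n_i-w_i}).
\end{array}
$$

The expiry matrix $\mathbf E$, from $\Omega_{\alpha+1}$ to $\Omega_\alpha$, deletes age $\alpha$ if $n_\alpha=w_\alpha$. Its other rows are zero, because the expiry of a black token makes failure certain.

On $[L]\times\Omega_\alpha$, put
$$\mathbf M=\sum_{u,v}\mathbf D_{u,v}\otimes\mathbf A_u\mathbf S^v\mathbf E,\qquad \mathbf M_\bullet=\sum_{u,v}\mathbf D_{u,v}\otimes\mathbf A^\bullet_u\mathbf S^v\mathbf E .$$
Call a state *white* if $\mathbf n=\mathbf w$, and let $\mathbf 1_\circ$ be the indicator column of the white states. The restriction $\mathbf M_\circ$ of $\mathbf M$ to these states is stochastic.

**Lemma 1.** For each $z\in[0,1)$, the matrix $\mathbf M_\circ$ has a unique stationary distribution $\boldsymbol\mu$. It is a rational function of $z$ without poles in $[0,1)$.

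*Proof:* A service removes an oldest live token, if one exists, with probability at least $1-z$. Along runs where this always happens, the number of live tokens is bounded by the recursion $b_t=(b_{t-1}+K-C_t)^+$ with $b_0=\alpha K$.

Fix a hidden state $a$. Since $\mathbb EC_t>K$, some finite channel realization that starts in $a$ and has positive probability brings $b_t$ to zero. So one common state is reachable from all states with hidden component $a$. As $\mathbf T$ is irreducible, every closed class contains a state with hidden component $a$. Hence there is only one closed class. It follows that $\mathbf I-\mathbf M_\circ+\mathbf 1\mathbf 1^\top$ is invertible and that $\boldsymbol\mu=\mathbf 1^\top(\mathbf I-\mathbf M_\circ+\mathbf 1\mathbf 1^\top)^{-1}$. ∎

We extend $\boldsymbol\mu$ by zero to the other states.

**Theorem 1.** For every channel of Section II, every prime power $q$, every $J\in[0,K]$, and all finite $\alpha\ge1$ and $\Delta\ge0$,
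$$p_e^{(q)}(\alpha,\Delta)=1-\boldsymbol\mu\,\mathbf M_\bullet\,\mathbf M^{\Delta}\,\mathbf 1_\circ .\tag{1}$$
The right side is a rational function of $z=1/q$ without poles in $[0,1)$. Its value at $z=0$ is $p_e(\alpha,\Delta)$.

*Proof:* Before the target slot, the next hidden state and the token counts evolve jointly by $\mathbf M_\circ$. Let $\boldsymbol\mu_t$ be their law after slot $t$. The target is $\Delta$-decodable exactly when no black token expires in slots $t_0,\dots,t_0+\Delta$ and none remains live afterwards. By Proposition 1, this has probability $\boldsymbol\mu_{t_0-1}\mathbf M_\bullet\mathbf M^\Delta\mathbf 1_\circ$. By Lemma 1, the Cesàro averages of $\boldsymbol\mu_t$ converge to $\boldsymbol\mu$, which gives (1).

For fixed $t_0$, the success probability is a polynomial in $z$. So letting $q\to\infty$ first amounts to running the same argument at $z=0$. ∎

**Remark 1.** The setting of [6, Theorem 1] is the case $J=0$, $z=0$, $L=2$. Taking $J=K$ and $z=0$ gives the finite-memory formula for SRLSCs sought in [6]. The matrix $\mathbf M$ has order $L\binom{K+2}{2}^{\alpha}$ for every $q$. Since this is exponential in $\alpha$, the next section develops smaller descriptions.

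## IV. The Analysis of Large-Field RLSCs

### A. Characterization of the Error Event

At $z=0$ every live token is hit, so tokens are served in order of arrival. The live tokens are therefore always the most recent arrivals. Their numbers just before and just after the expiry step are $\hat Q_t$ and $Q_t$, defined as follows.

**Definition 2.** Let $Q_0=0$, let $U_s=0$ for $s\le0$, and put
$$\hat Q_t=(Q_{t-1}+K-C_t)^+,\qquad W_t=\sum_{s=t-\alpha+1}^tU_s,\qquad Q_t=\min(\hat Q_t,W_t).$$
Slot $t$ is a *clearing* if $\hat Q_t=0$. It is an *overflow* if $\hat Q_t>W_t$, that is, if a token expires in it.

**Proposition 2.** Fix a symbol erasure pattern, and let $\tau$ be the first clearing at or after $t$. As $q\to\infty$, the probability that $\mathbf s(t)$ is not $\Delta$-decodable tends to one if
$$U_t>0\quad\text{and}\quad\big(\tau>t+\Delta\ \text{ or }\ [t+\alpha,\tau)\text{ contains an overflow}\big).\tag{2}$$
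Otherwise it tends to zero.

The proof is in Appendix B. The case $J=0$ is [4, Proposition 3]. For SRLSCs, a criterion restricted to packet erasures is stated in [6].

It is convenient to extend the channel to all $t\in\mathbb Z$. Put
$$X_0=0,\qquad X_t-X_{t-1}=K-C_t,\qquad I_t=X_t-\min_{s\le t}X_s .$$
Then $I_t$ is the stationary information debt for infinite memory. Its zeros are unbounded in both directions, because the drift is negative. Running the token process from these zeros defines a stationary version with $\hat Q_t\le I_t$. The process started at time $0$ agrees with this version from the next zero of $I$ onwards. Hence $p_e(\alpha,\Delta)$ is the stationary probability of (2) at $t=0$.

### B. Compact Expressions of the Exact $p_e$ in Two Cases

First suppose that
$$\mathbf D_{u,v}=\nu(u)\,\mathbf D_v\quad\text{for some distribution }\nu\text{ with }\nu(0)<1.\tag{3}$$
This says that the $U_t$ are i.i.d. and independent of the process $(a_t,V_t)$. It holds for NRLSCs in every channel. It also holds for SRLSCs when symbols are erased independently with a common positive probability.

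The *head* is $\emptyset$ if there is no live token. Otherwise it is $(i,k)$, where $i$ is the age of the earliest occupied live slot and $k$ is its number of tokens. For $m\ge-1$ and $i\ge0$, let $\nu_{m,i}$ be $\nu$ conditioned to be positive if $i=m$, and $\nu$ otherwise. For $j\ge-1$, define a distribution on heads by
$$\omega_{m,j}(i,k)=\nu_{m,i}(k)\prod_{l=i+1}^{j}\nu_{m,l}(0)\quad(i\in[0,j],\ k\in[K]),\qquad \omega_{m,j}(\emptyset)=\prod_{l=0}^{j}\nu_{m,l}(0).$$
Define stochastic matrices on heads as follows. Age $\alpha$ occurs only between arrival and expiry.

- $\bar{\mathbf A}_m$ sends $(i,k)$ to $(i+1,k)$, and $\emptyset$ to the law $\omega_{m,0}$.
- $\bar{\mathbf S}_m$ sends $(i,k)$ to $(i,k-1)$ for $k\ge2$, sends $(i,1)$ to $\omega_{m,i-1}$, and fixes $\emptyset$.
- $\bar{\mathbf E}_m$ sends $(\alpha,k)$ to $\omega_{m,\alpha-1}$ and fixes all other heads.

Put $\mathbf F_m=\sum_v\mathbf D_v\otimes\bar{\mathbf A}_m\bar{\mathbf S}_m^v$. Obtain $\mathbf G_m$ from $\mathbf I_L\otimes\bar{\mathbf E}_m$ by setting to zero the rows with head $\emptyset$ and, if $m\ge\alpha$, the rows with age $\alpha$. Let $\mathbf 1_\emptyset$ be the indicator of head $\emptyset$.

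**Theorem 2.** Assume (3), and let $\alpha$ and $\Delta$ be finite. Then $\mathbf F_{-1}(\mathbf I_L\otimes\bar{\mathbf E}_{-1})$ has a unique stationary distribution $\bar{\boldsymbol\mu}$, and
$$p_e(\alpha,\Delta)=(1-\nu(0))\Big[1-\sum_{m=0}^{\Delta}\bar{\boldsymbol\mu}\,(\mathbf F_0\mathbf G_0)\cdots(\mathbf F_{m-1}\mathbf G_{m-1})\,\mathbf F_m\mathbf 1_\emptyset\Big].$$
All matrix dimensions are at most $L((\alpha+1)K+1)$.

*Proof:* We use the head-of-line description familiar from queueing theory. Condition on $U_t>0$. The $U_s$ remain independent, and during slot $t+m$ the one of age $i$ has law $\nu_{m,i}$.

Reveal $U_s$ only when the search for a new head reaches slot $s$. Slots later than the head have lost no tokens and have not influenced the head so far. Given the history, their values therefore keep their independent laws, and a search starting at age $j$ returns the law $\omega_{m,j}$. So the hidden state and the head form a Markov chain with the stated matrices. The index $-1$ applies before slot $t$.

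The channel realization in the proof of Lemma 1 empties every initial configuration, which gives uniqueness of $\bar{\boldsymbol\mu}$. After averaging over $t$, the $m$-th summand is the conditional probability that $\tau=t+m$ and that $[t+\alpha,\tau)$ contains no overflow. Proposition 2 completes the proof. ∎

Next consider the i.i.d. PEC with delivery probability $p<1$, and put $\varepsilon=1-p$. Define polynomials
$$f_j(y)=\sum_{i=0}^j\binom ji p^i\varepsilon^{j-i}y^{(iN-jK)^+},\qquad g_0=1,\qquad g_n=\frac1n\sum_{j=1}^nf_j\,g_{n-j}.$$

**Theorem 3.** Let $K/N<p<1$. The polynomial $py^N-y^K+\varepsilon$ has exactly $K$ roots $y_1,\dots,y_K$ in the open unit disc, and they are simple. In the i.i.d. PEC,
$$p_e^{sys}(\infty,\Delta)=\varepsilon\sum_{l=1}^Kg_\Delta(y_l)\prod_{i\ne l}\frac{1-y_i}{y_l-y_i}.$$

The proof is in Appendix C.

**Remark 2.** At rate 1/2, Theorem 3 gives $\varepsilon$, $2\varepsilon^2$, $\varepsilon^2(1+2\varepsilon)$ and $4\varepsilon^3$ for $\Delta=0,1,2,3$. When comparing with [6, Theorem 2], note that the inner sum printed there lacks its last term for even $\Delta$. For $\Delta=2$, the printed numerator has coefficient 6 at $(p\varepsilon)^3$. The two excursions of length six have $3+2=5$ erasures in their first three slots.

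### C. Joint Asymptotics and the Boundary between SRLSCs and NRLSCs

The asymptotic results use the following assumption.

**(P)** All entries of $\mathbf T$ are positive, $\Pr(C_t=0)>0$, and $\Pr(C_t=N)>0$.

Let $\Lambda(x,y)$ be the logarithm of the spectral radius of $\sum_{u,v}e^{xu-yv}\mathbf D_{u,v}$. The convex function $\lambda\mapsto\Lambda(\lambda,\lambda)$ does not depend on $J$. It vanishes at $0$ with negative slope and, under (P), tends to $+\infty$. Let $\theta$ be its positive zero and $\lambda_*\in(0,\theta)$ its minimizer. Put
$$\gamma=e^{\Lambda(\lambda_*,\lambda_*)},\qquad \rho=e^{\Lambda(0,\theta)}.$$

The derivatives $\Lambda_x$ and $-\Lambda_y$ are the means of $U_t$ and $V_t$ under an exponentially tilted channel with the same support. Both are therefore positive. Also $\Lambda_x=K$ for NRLSCs and $\Lambda_x<K$ for SRLSCs. It follows that
$$e^{-\theta K}=\rho_{ns}<\rho_{sys}<\gamma<1.\tag{4}$$

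**Lemma 2.** Assume (P), and put $\varphi(\Delta)=(\Delta+1)^{-3/2}\gamma^\Delta$. Then $p_e(\infty,\Delta)\asymp\varphi(\Delta)$ for every $J$, and
$$p_e^{ns}(\infty,\Delta)-p_e^{sys}(\infty,\Delta)\asymp\varphi(\Delta).$$

**Lemma 3.** Assume (P). For every $J$,
$$p_e(\alpha,\infty)=(A+o(1))\,\alpha\rho^\alpha\qquad(\alpha\to\infty),$$
where $A\in(0,\infty)$ is given by (12).

For NRLSCs in i.i.d. channels, these two one-parameter regimes are the subject of [5]. The next theorem joins them.

**Theorem 4.** Assume (P) and fix $J$. There is $c>0$ such that, as $\alpha\to\infty$ and uniformly in $\Delta\ge0$,
$$p_e(\alpha,\Delta)=\big(1-O(e^{-c\alpha})\big)\big[p_e(\infty,\Delta)+p_e(\alpha,\infty)\big]=(1+o(1))\big[p_e(\infty,\Delta)+A\alpha\rho^\alpha\big].$$

Lemma 2, Lemma 3 and Theorem 4 are proved in Appendices D, E and F. We can now compare the two codes.

**Theorem 5.** (a) In every channel of Section II, $p_e^{sys}(\alpha,\Delta)\le p_e^{ns}(\alpha,\Delta)$ whenever $\Delta\le\alpha$.

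(b) Assume (P), and put
$$\kappa=\frac{\ln\rho_{sys}}{\ln\gamma}>1,\qquad \Delta_c(\alpha)=\kappa\alpha-\frac{5\ln\alpha}{2\ln(1/\gamma)}.$$
There are constants $c_0$ and $\alpha_0$ such that, for all $\alpha\ge\alpha_0$,
$$p_e^{sys}<p_e^{ns}\ \text{ if }\Delta\le\Delta_c(\alpha)-c_0,\qquad p_e^{sys}>p_e^{ns}\ \text{ if }\Delta\ge\Delta_c(\alpha)+c_0 .$$

*Proof:* (a) For $\Delta\le\alpha$, condition (2) reduces to $U_t>0$ and $\tau>t+\Delta$. On a common erasure pattern, $W_t^{sys}\le W_t^{ns}$. Induction gives $\hat Q_t^{sys}\le\hat Q_t^{ns}$, and so $\tau^{sys}\le\tau^{ns}$. Since $U_t^{ns}=K>0$, every error of the SRLSC is an error of the NRLSC.

(b) By Theorem 4, Lemma 2 and (4), uniformly in $\Delta$,
$$p_e^{sys}-p_e^{ns}=A_{sys}\alpha\rho_{sys}^\alpha-\big[p_e^{ns}(\infty,\Delta)-p_e^{sys}(\infty,\Delta)\big]+o\big(\varphi(\Delta)+\alpha\rho_{sys}^\alpha\big).$$
The bracket is $\asymp\varphi(\Delta)$. The definition of $\Delta_c$ gives $\varphi(\Delta_c)\asymp\alpha\rho_{sys}^\alpha$. Also $\varphi(x+y)\le\gamma^y\varphi(x)$ for $x,y\ge0$. For large $c_0$, the bracket therefore dominates when $\Delta\le\Delta_c-c_0$, and the first term dominates when $\Delta\ge\Delta_c+c_0$. ∎

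**Remark 3.** Part (a) confirms, as a non-strict inequality, the first half of the empirical rule in [6]. The second half says that NRLSCs are better for $\Delta>\alpha$. By part (b), it fails for large $\alpha$ in every channel satisfying (P).

## V. Numerical Results

We evaluate the formulas for SRLSCs with $K=1$ and $N=2$ in the i.i.d. PEC.

For $\alpha=\Delta=2$, Theorem 1 gives
$$p_e^{(q)}=\varepsilon\Big[\varepsilon\big(1-pz(1-z)\big)+p\big(1-(1-z)(p+\varepsilon z)\big)(\varepsilon+pz)\Big].$$
The two terms correspond to erasure and reception of the packet after the target. For $\varepsilon=0.1$ the values are as follows.

| $q$ | 2 | 4 | 16 | 256 | $\infty$ |
|---|---|---|---|---|---|
| $p_e^{(q)}$ | 0.03374 | 0.01727 | 0.01159 | 0.01093 | 0.01090 |

Here the large-field value underestimates the binary one by a factor of about three.

In the same channel, $\gamma=2\sqrt{p\varepsilon}$, $\rho_{ns}=\varepsilon/p$ and $\rho_{sys}=2\varepsilon$. The constant $\beta$ in (12) is the product of two gambler's-ruin probabilities, $(p-\varepsilon)/2$ and $1-\varepsilon/p$. This yields
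$$p_e^{sys}(\alpha,\infty)\sim\frac{\varepsilon(p-\varepsilon)}{4p}\,\alpha(2\varepsilon)^\alpha,\qquad \kappa=\frac{2\ln(2\varepsilon)}{\ln(4p\varepsilon)}>2 .$$
For example, $\kappa\approx3.15$ at $p=0.9$ and $\kappa\approx5.86$ at $p=0.7$.

## VI. Conclusion

Following two nested kernels gives the exact error probability of finite-memory RLSCs over every finite field, at rates below capacity in hidden Markov erasure channels. For large fields and under (P), it also gives the joint asymptotics in memory and deadline, and the boundary between SRLSCs and NRLSCs up to a bounded shift. We have not found an exact formula of size polynomial in $\alpha$ for SRLSCs in the PEC, and we have not extended Theorems 4 and 5 to fixed $q$.

## Appendix A: Proof of Proposition 1

Process the uncoded symbols of slot $t$ first. No earlier equation involves $\mathbf s(t)$, so $\mathcal N$ becomes $\mathcal N\oplus\mathbb F_q^{U_t}$. The space $\mathcal N'$ gains the same summand unless $t=t_0$, in which case it gains nothing. This is the arrival step.

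A parity is a uniform linear form $f$ on blocks $t-\alpha,\dots,t$, independent of the equations processed before it. Let $\sigma$ and $\sigma'$ be the least $s$ for which $f$ is nonzero on $\mathcal N[s]$ and on $\mathcal N'[s]$, with value $\infty$ if there is none. Then $t-\alpha\le\sigma\le\sigma'$.

Intersecting with $\ker f$ lowers $\dim\mathcal N[s]$ by one exactly for $s\ge\sigma$. So the total count drops by one at $\sigma$ and is unchanged elsewhere. Likewise, the white count drops only at $\sigma'$. In particular, slots before $t-\alpha$ do not change.

It remains to find the law of $(\sigma,\sigma')$. For $t-\alpha-1\le i\le j\le t$, the event $\{\sigma>i,\ \sigma'>j\}$ says that $f$ vanishes on $\mathcal N[i]+\mathcal N'[j]$. The projection of this space onto blocks $t-\alpha,\dots,t$ has kernel $\mathcal N[t-\alpha-1]$. Since $\mathcal N[i]\cap\mathcal N'[j]=\mathcal N'[i]$, its image has dimension
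$$k=\big(\dim\mathcal N[i]-\dim\mathcal N[t-\alpha-1]\big)+\big(\dim\mathcal N'[j]-\dim\mathcal N'[i]\big).$$
Given the past, the event therefore has probability $z^k$.

The number $k$ counts the live tokens in slots up to $i$, together with the white tokens in slots $(i,j]$. So $z^k$ is also the probability of the corresponding event under independent hits. Since $\sigma\le\sigma'$ in both descriptions, these probabilities determine the joint law. They depend on the past only through the counts, which proves the Markov property. ∎

## Appendix B: Proof of Proposition 2

Take $t_0=t$. The error probability is a polynomial in $z$, so it suffices to study the deterministic process at $z=0$. If $U_t=0$, no black token is ever created. Assume $U_t>0$.

If the earliest occupied live slot holds a white token, a service removes a white token from it. Otherwise the service removes a black token from that slot, and an earliest live white token turns black if one exists. Hence the following properties hold throughout.

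1. Black tokens lie only in slots $\ge t$.
2. Among live slots $\ge t$, no white token lies in a strictly earlier slot than a black token.
3. A service lowers the number of black tokens only if no white token is live.

By property 3, as long as no black token has expired, the last black token disappears exactly when no live token remains. This happens in slot $\tau$.

Suppose $[t+\alpha,\tau)$ contains no overflow. By property 1, no black token expires. The target is then determined from slot $\tau$ on, and not before.

Otherwise, let $t'$ be the first overflow in $[t+\alpha,\tau)$. Just before its expiry step, some black token is live, and $t'-\alpha\ge t$ is the earliest occupied live slot. By property 2, this slot holds a black token. That token expires, so the target is never determined. ∎

## Appendix C: Proof of Theorem 3

Since $pN>K$, we have $p|y|^N+\varepsilon<|y|^K$ whenever $|y|$ is slightly less than one. Rouché's theorem gives exactly $K$ roots in the open unit disc.

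A multiple root would satisfy $y^{N-K}=K/(pN)$ and $y^K=\varepsilon N/(N-K)$. Then $|y|$ would also be a multiple root. The convex function $\varepsilon e^{\lambda K}+pe^{-\lambda(N-K)}$ would thus have minimum value one. This is impossible, because it equals one at $\lambda=0$ with negative slope.

Put
$$\psi(j)=\sum_{l}y_l^j\prod_{i\ne l}\frac{1-y_i}{y_l-y_i}.$$
Lagrange interpolation gives $\psi=1$ on $[0,K-1]$. For $j\ge K$ we have $\psi(j)=\varepsilon\psi(j-K)+p\psi(j+N-K)$, and $\psi(j)\to0$ as $j\to\infty$. So $\psi(j-X_n)$, stopped when $j-X_n$ enters $[0,K-1]$, is a bounded martingale. Since $X_n\to-\infty$, for every $j\ge0$,
$$\psi(j)=\Pr\Big(\sup_{n\ge0}X_n\ge j-K+1\Big)=\Pr(I_{-1}\ge j-K+1).$$

Let $m_\Delta=\max_{0\le j\le\Delta}(-X_j)$. By Proposition 2, slot $0$ is in error exactly when it is erased and $I_{-1}+K-m_\Delta\ge1$. The three ingredients of this event are independent, so $p_e^{sys}(\infty,\Delta)=\varepsilon\,\mathbb E\psi(m_\Delta)$.

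Spitzer's identity [13] states that, for $|y|\le1$ and $|x|<1$,
$$\sum_{n\ge0}x^n\,\mathbb Ey^{m_n}=\exp\sum_{j\ge1}\frac{x^j}{j}\,\mathbb Ey^{(-X_j)^+}.$$
Here $\mathbb Ey^{(-X_j)^+}=f_j(y)$. Differentiating in $x$ shows that $\mathbb Ey^{m_n}=g_n(y)$, which proves the formula. ∎

## Appendix D: Proof of Lemma 2

We first record two consequences of (P), used in all remaining appendices.

Given any past, each value of the next hidden state has probability at least $\min\mathbf T>0$. So for events $\mathcal A$ and $\mathcal B$ that depend on slots $\le t$ and $>t$, respectively,
$$\Pr(\mathcal A\cap\mathcal B)\asymp\Pr(\mathcal A)\Pr(\mathcal B).\tag{5}$$
For a bounded number of disjoint intervals $B_j$ and fixed reals $x_j,y_j$, relation (5) and the Perron–Frobenius theorem give
$$\mathbb E\exp\sum_j\sum_{i\in B_j}(x_jU_i-y_jV_i)\asymp\exp\sum_j|B_j|\,\Lambda(x_j,y_j).\tag{6}$$

Let $e_n=\Pr(X_1>0,\dots,X_n>0)$. We estimate it by the cyclic-shift argument of Dvoretzky and Motzkin [14]. Call a rotation of an integer word *good* if all its partial sums are positive. A word with sum $k>0$ has at least one good rotation, which starts after the last minimum of the partial sums. It has at most $k$, because the partial sums at good starting points are distinct and differ by less than $k$. By (5), rotating a word changes its probability by a bounded factor. Thus
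$$\Pr(X_n>0)\lesssim ne_n\lesssim\mathbb EX_n^+ .$$

We use the local limit theorem for finite Markov chains [15] in the following form. Consider a chain with positive transition matrix and a nonconstant integer function of stationary mean zero, whose values lie in $K+h\mathbb Z$ with $h$ maximal. Its partial sums satisfy $\sqrt n\Pr(X_n=k)=h\,\phi(k/\sqrt n)+o(1)$ uniformly in $k\in nK+h\mathbb Z$, where $\phi$ is a nondegenerate centred normal density.

Apply this to the chain $(a_t,\mathcal C_t)$ tilted by $e^{\lambda_*(K-C_t)}$. Its drift is zero, and $h$ divides $N$ by (P). Undoing the tilt gives $\Pr(X_n=k)\lesssim n^{-1/2}\gamma^ne^{-\lambda_*k}$ for all $k$. For large $n$, the reverse bound holds for some $k\in[N]$. Since every $e_n$ is positive, $e_n\asymp\varphi(n)$.

With infinite memory, the error event is $\{U_0>0,\ I>0\text{ on }[0,\Delta]\}$. Summing over the last zero of $I$ before slot $0$ gives
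$$p_e(\infty,\Delta)\le\sum_{n>\Delta}e_n\lesssim\varphi(\Delta).$$
For the lower bound, require $C_0=0$ and $X_1,\dots,X_\Delta>0$, and use (5).

Finally, require $C_{-N}=\dots=C_{-1}=0$, $C_0=N$ and $X_1,\dots,X_\Delta>0$. Then $I>0$ on $[0,\Delta]$, so the NRLSC fails while the SRLSC succeeds. This event has probability $\asymp e_\Delta$. With infinite memory, every SRLSC error is an NRLSC error, so the second claim follows. ∎

## Appendix E: Proof of Lemma 3

A *round* is a maximal interval on which $I>0$. Put
$$Y_k=I_k-\sum_{i=k+1}^{k+\alpha}V_i,\qquad Z(s,k)=X_k-X_s-\sum_{i=k+1}^{k+\alpha}V_i .$$
If $k$ lies in a round that starts at $s+1$, then $Y_k=Z(s,k)$. Call $k$ *critical* if $Y_k>0$. In that case $[k,k+\alpha]$ lies in one round.

Call $t$ *lost* if $U_t>0$ and $[t+\alpha,\tau)$ contains an overflow. Then $p_e(\alpha,\infty)=\Pr(0\text{ is lost})$.

If $k+\alpha$ is an overflow, every service in $(k,k+\alpha]$ removed a token of a slot $\le k$, and one such token remains. Since $Q_k\le I_k$, slot $k$ is critical. Conversely, let $k'$ be the first critical slot of a round. The round has no overflow before $k'+\alpha$, so $\hat Q=I$ up to that slot. Moreover, $I_{k'+\alpha}=Y_{k'}+W_{k'+\alpha}$, so that slot is an overflow. This proves the following.

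**(O)** In a round without critical slots, $\hat Q=I$. Lost slots occur only in rounds with critical slots. If $k'$ and $k''$ are the first and last critical slots of such a round, then every $t\le k'$ in it with $U_t>0$ is lost, and no $t>k''$ in it is lost.

The *peak* of a round with critical slots is its first maximizer of $Y$. As is usual for clustered rare events [16], we count each cluster at its peak. For any nonnegative process $F_t$ that is jointly stationary with the channel,
$$\mathbb E\Big[\sum_{t\in\text{round of }0}F_t;\ 0\text{ is a peak}\Big]=\mathbb E[F_0;\ 0\text{ lies in a round with a peak}].\tag{7}$$

Put
$$\mathbf D^{(1)}_{u,v}=e^{\theta(u-v)}\mathbf D_{u,v},\qquad \mathbf D^{(2)}_{u,v}=\rho^{-1}e^{-\theta v}\mathbf D_{u,v}.$$
For $i=1,2$, the matrix $\sum_{u,v}\mathbf D^{(i)}_{u,v}$ has spectral radius one. Let $\mathbf l_i,\mathbf r_i$ be its positive left and right eigenvectors, with $\mathbf l_i\mathbf r_i=1$. Define the positive numbers
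$$m_1=\frac{d}{d\lambda}\Lambda(\lambda,\lambda)\Big|_{\lambda=\theta},\qquad m_2=-\Lambda_y(0,\theta),\qquad m_3=\mathbf l_1\sum_{u>0,\,v}\mathbf D^{(1)}_{u,v}\,\mathbf r_1 .$$
Let $d$ be the gcd of the possible values of $U_t-V_t$. Let $d_0$ be the gcd of all possible values of $U_t$ and $V_t$.

We use Wielandt's theorem [17, Theorem 8.4.5]. Suppose $\mathbf P$ is positive with spectral radius $r$, that $|\mathbf P'|\le\mathbf P$ entrywise, and that $\mathbf P'$ has an eigenvalue $re^{\mathrm i\vartheta}$. Then $\mathbf P'$ is diagonally similar to $e^{\mathrm i\vartheta}\mathbf P$. In particular, these two matrices have the same diagonal.

### A. The tail of $I_0$

Let $G(x)=\mathbb E[x^{I_0};a_1=\cdot\,]$, a row vector, and let $\Phi(x)=\sum_{u,v}x^{u-v}\mathbf D_{u,v}$. By (6) and a union bound, $G$ converges for $|x|<e^\theta$. The recursion $I_1=(I_0+X_1)^+$ gives
$$G(x)(\mathbf I-\Phi(x))=B(x):=\mathbb E\big[1-x^{I_0+X_1};\ I_0+X_1<0,\ a_2=\cdot\,\big].$$
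Here $B$ is a Laurent polynomial, so $G$ is a rational function of $x^d$. The vector $B(e^\theta)$ is nonnegative, and it is nonzero because the drift is negative.

By Wielandt's theorem, $\mathbf I-\Phi(x)$ is singular on $|x|=e^\theta$ only where $x^d=e^{\theta d}$. As $\lambda\to\theta$,
$$(\mathbf I-\Phi(e^\lambda))^{-1}=\frac{\mathbf r_1\mathbf l_1}{m_1(\theta-\lambda)}+O(1).$$
Hence, as $k\to\infty$ through multiples of $d$,
$$\Pr(I_0=k,\ a_1=\cdot\,)=(\chi\,\mathbf l_1+o(1))\,e^{-\theta k},\qquad \chi=\frac{d\,B(e^\theta)\mathbf r_1}{m_1}>0.\tag{8}$$
In particular, $\Pr(I_0>y)\lesssim e^{-\theta y}$ for all real $y$.

### B. Two critical slots in one round

We claim that, for some $c>0$ and all $k\ge0$,
$$\Pr(0\text{ and }k\text{ are critical and lie in the same round})\lesssim\rho^\alpha e^{-ck}.\tag{9}$$
On this event, $I_0$ exceeds both $\sum_{i=1}^\alpha V_i$ and $-Z(0,k)$, and hence their average. By (5) and (8), the probability is at most a constant times
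$$\mathbb E\exp\Big\{\frac\theta2\Big(\sum_{i=1}^kU_i-\sum_{i=1}^{k+\alpha}V_i-\sum_{i=1}^{\alpha}V_i\Big)\Big\}.$$
Put $f(x)=\Lambda(x,\theta)+\Lambda(0,x)$. By (6), this expectation is of order
$$\exp\Big\{\min(k,\alpha)\,f(\theta/2)+(\alpha-k)^+\ln\rho+(k-\alpha)^+\Lambda(\theta/2,\theta/2)\Big\}.$$

The function $\Lambda(0,\cdot)$ is convex, analytic and strictly decreasing. It is bounded below, because $V_t=0$ is possible. It is therefore strictly convex, and so is $f$. Since $f(0)=f(\theta)=\ln\rho$, we get $f(\theta/2)<\ln\rho$. Also $\Lambda(\theta/2,\theta/2)<0$. This proves (9).

### C. The probability of a peak

Fix $w\ge0$. Let $\Pi_w$ be the event that
$$\sum_{i=1-k}^{0}(U_i-V_{i+\alpha})>0\quad\text{and}\quad\sum_{i=1}^{k}(U_i-V_{i+\alpha})\le0\qquad\text{for all }k\in[w].$$
It depends on two words, $(u_i,v_i)=(U_i,V_i)$ and $(u_i',v_i')=(U_{i+\alpha},V_{i+\alpha})$, for $-w<i\le w$. Summing over the pairs of words that satisfy it, define
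$$\beta_w=\sum\Big(\mathbf l_1\prod_{i\le0}\mathbf D^{(1)}_{u_i,v_i}\prod_{i>0}\mathbf D^{(2)}_{u_i,v_i}\,\mathbf r_2\Big)\Big(\mathbf l_2\prod_{i\le0}\mathbf D^{(2)}_{u'_i,v'_i}\prod_{i>0}\mathbf D_{u'_i,v'_i}\,\mathbf 1\Big).$$
The products are in increasing order of $i$. We have $\beta_0>0$, and the eigenvector equations show that $\beta_w$ is nonincreasing. Put $\beta=\lim_w\beta_w$. We claim that, as $\alpha\to\infty$,
$$\Pr(Y_0>0,\ \Pi_w)=(H\beta_w+o(1))\rho^\alpha,\qquad H=\frac{\chi\,d_0}{d\,(e^{\theta d_0}-1)}.\tag{10}$$

Fix the two words, and put
$$R=\sum_{i=w+1}^{\alpha-w}V_i,\qquad x=\sum_{i\le0}(u_i-v_i)-\sum_{i>0}v_i-\sum_{i\le0}v_i'.$$
For fixed $R_0\ge Nw$, relation (6) gives $\Pr(R\le R_0)=O(e^{\alpha\Lambda(0,2\theta)})=o(\rho^\alpha)$. If $R>R_0$ and $Y_0>0$, then $I_0>Nw$, so $I>0$ on $[-w,w]$. Thus, on $\{R>R_0\}$, the event $Y_0>0$ is the same as $I_{-w}>R-x$.

By (8), as $y\to\infty$,
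$$\Pr(I_{-w}>y,\ a_{1-w}=\cdot\,)=(\chi\mathbf l_1+o(1))\,e^{-\theta y}\psi(y),\qquad \psi(y)=\sum_{j\ge1:\ d\,\mid\,y+j}e^{-\theta j}.$$
On $d_0\mathbb Z$, the function $\psi$ has period $d$ and mean $d_0/(d(e^{\theta d_0}-1))$. Expand it in the characters $e^{\mathrm i\eta y}$ of $d_0\mathbb Z/d\mathbb Z$, and substitute $y=R-x$. For each character, averaging over the middle slots produces the matrix
$$\Big(\sum_{u,v}e^{-\theta v+\mathrm i\eta v}\mathbf D_{u,v}\Big)^{\alpha-2w}.$$

For the trivial character, this equals $\rho^{\alpha-2w}(\mathbf r_2\mathbf l_2+o(1))$. For any other character it is $o(\rho^\alpha)$. Indeed, otherwise Wielandt's theorem would make $e^{\mathrm i\eta v}$ constant over the possible values of $V_t$. These values include $0$ and, together with $d$, generate $d_0\mathbb Z$, so the character would be trivial.

Distribute the factor $e^{\theta x}\rho^{-2w}$ over the letters and sum over the words. Letting $\alpha\to\infty$ and then $R_0\to\infty$ gives (10).

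When $I>0$ on $[-w,w]$, we have $Y_k-Y_{k-1}=U_k-V_{k+\alpha}$ for $-w<k\le w$. So, outside an event of probability $o(\rho^\alpha)$, two implications hold. A peak at $0$ implies $\Pi_w$. If $Y_0>0$ and $\Pi_w$ holds but $0$ is not a peak, then its round has a critical slot at distance greater than $w$. By (9), the latter has probability $\lesssim\rho^\alpha e^{-cw}$. Letting $\alpha\to\infty$ and then $w\to\infty$, we obtain
$$\Pr(0\text{ is a peak})=(H\beta+o(1))\rho^\alpha.\tag{11}$$

To see that $\beta>0$, let $M$ be the number of critical slots in the round of $0$. By (7) and (10) with $w=0$, we have $\mathbb E[M;0\text{ is a peak}]\sim H\beta_0\rho^\alpha$. By (7) and (9), we have $\mathbb E[M^2;0\text{ is a peak}]\lesssim\rho^\alpha$. The Cauchy–Schwarz inequality gives $\rho^\alpha\lesssim\Pr(0\text{ is a peak})$.

### D. The number of lost slots per peak

Let $n^*$ be the number of slots $t\le0$ in the round of $0$ with $U_t>0$. If $0$ is a peak, then by (O) the number of lost slots in its round differs from $n^*$ by at most $k''-k'$. By (7) and (9),
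$$\mathbb E[k''-k';\ 0\text{ is a peak}]\lesssim\rho^\alpha\sum_{k\ge1}ke^{-ck}.$$
Applying (7) again gives
$$p_e(\alpha,\infty)=\mathbb E[n^*;\ 0\text{ is a peak}]+O(\rho^\alpha).$$

Put $b=m_2m_3/m_1$. For small $\eta\ne0$, choose $\lambda$ near $\theta$ so that
$$\sum_{u,v}e^{\lambda(u-v)+\eta\,1\{u>0\}}\mathbf D_{u,v}$$
has spectral radius $e^{-\eta^2}$. The implicit function theorem gives $\lambda=\theta-\eta m_3/m_1+O(\eta^2)$. Hence $\Lambda(0,\lambda)=\ln\rho+\eta b+O(\eta^2)$.

Sum over the start $1-n$ of the round, and use $1\{Z(-n,0)>0\}\le e^{\lambda Z(-n,0)}$. As in (6),
$$\mathbb E[e^{\eta n^*};Y_0>0]\lesssim\sum_{n\ge1}e^{-\eta^2n}e^{\alpha\Lambda(0,\lambda)}\le\eta^{-2}\rho^\alpha e^{(\eta b+O(\eta^2))\alpha}.$$
Given $\delta>0$, apply this with both signs of a sufficiently small $\eta$. It follows that
$$\mathbb E\big[(|n^*-b\alpha|-\delta\alpha)^+;\ Y_0>0\big]=o(\rho^\alpha).$$
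Since $\delta$ is arbitrary, (11) now proves Lemma 3 with
$$A=\frac{m_2m_3}{m_1}\cdot\frac{\chi\,d_0\,\beta}{d\,(e^{\theta d_0}-1)}.\tag{12}$$
∎

## Appendix F: Proof of Theorem 4

Let $\mathcal E=\{U_0>0,\ I>0\text{ on }[0,\Delta]\}$ be the infinite-memory error event. Let $\mathcal L$ be the event that $0$ lies in a round with a critical slot.

Since $\hat Q\le I$, the finite-memory error event is contained in $\mathcal E\cup\{0\text{ is lost}\}$. By (O), it contains the disjoint events $\mathcal E\setminus\mathcal L$ and $\{0\text{ is lost}\}$. Hence
$$0\le p_e(\infty,\Delta)+p_e(\alpha,\infty)-p_e(\alpha,\Delta)\le\Pr(\mathcal E\cap\mathcal L).\tag{13}$$

Fix $b_0$ with $\gamma^{b_0}<\rho$. If $\Delta>b_0\alpha$, Lemmas 2 and 3 give $\Pr(\mathcal E)\lesssim\gamma^{b_0\alpha}\lesssim e^{-c\alpha}p_e(\alpha,\infty)$ for some $c>0$.

Now let $\Delta\le b_0\alpha$. On $\mathcal E\cap\mathcal L$, let the round of $0$ start at $s+1\le0$. Let $k$ be a critical slot in it, and put $m=\max(\Delta,k+\alpha)$. Then $X_m-X_s>0$ and $Z(s,k)>0$. So for small $\delta>0$,
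$$(\lambda_*-\delta)(X_m-X_s)+\delta Z(s,k)>0.$$
By (6), for fixed $s$ and $k$, this has probability at most a constant times
$$\gamma^{k-s}\,e^{\alpha\Lambda(\lambda_*-\delta,\lambda_*)}\,\gamma_\delta^{\,m-k-\alpha},\qquad \gamma_\delta=e^{\Lambda(\lambda_*-\delta,\lambda_*-\delta)}.$$

Since $\Lambda_x>0$ and $\lambda_*$ is a minimizer, there are $c_1,c_2>0$ such that, for all small $\delta$,
$$e^{\Lambda(\lambda_*-\delta,\lambda_*)}\le\gamma e^{-c_1\delta},\qquad \gamma\le\gamma_\delta\le\gamma e^{c_2\delta^2}<1 .$$
For given $s$ and $m$ there are at most $m-s$ choices of $k$. Therefore
$$\Pr(\mathcal E\cap\mathcal L)\lesssim e^{-c_1\delta\alpha}\sum_{s\le-1}\sum_{m\ge\Delta}(m-s)\gamma_\delta^{\,m-s}\lesssim(\Delta+1)\,\gamma^\Delta\,e^{(c_2b_0\delta^2-c_1\delta)\alpha}.$$
Fix a small $\delta<c_1/(2c_2b_0)$. By Lemma 2 and $\Delta\le b_0\alpha$, the right side is $\lesssim e^{-c\alpha}p_e(\infty,\Delta)$ for some $c>0$.

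In both cases, (13) gives the first equality of Theorem 4. The second follows from Lemma 3. ∎
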